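# Multi-View Regression with a Hidden Split Costs Exactly One View

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view regression the features are split into groups, called views, each of which predicts within $\epsilon$ of the best linear predictor. The number of labels required is then governed by $D$, the sum of the squared canonical correlations between views. We ask what remains if the learner knows only that a suitable split exists. With $k$ given views the optimal bias is $\frac{k}{k-1}\epsilon$. We show that with $k$ hidden views it is $\frac{k}{k-2}\epsilon$, and that the variance is still $D/n$ up to polylogarithmic factors. Thus two hidden views are worthless in the worst case, while three give bias $3\epsilon$. No conditional independence, low rank or condition number bound is assumed. The main tool is a structure theorem for canonical correlation analysis: a covariance matrix can have exponentially many splits with small $D$, but a short list of nearby matrices nearly decorrelates them all.

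## 1 Introduction

The multi-view approach to semi-supervised learning [Blum and Mitchell, 1998] uses redundancy in the input to save labels. Kakade and Foster [2007] made this precise for linear regression. Suppose the features are split into two views, and the best linear predictor on either view has regret at most $\epsilon$. Canonical correlation analysis (CCA) then gives an estimator whose regret, from $n$ labels, is at most

$$5\epsilon+\frac{\sum_i\lambda_i^2}{n},$$

where the $\lambda_i$ are the canonical correlations. Their learner needs no prior choice of norm, since CCA supplies one. It does need to be told the split.

Many data sets are redundant but come with no designated split. It is natural to ask whether the mere existence of a good split is useful. Unlabeled data cannot identify it, because whether a view is sufficient depends on the label. Model selection over all splits of $d$ features costs order $d/n$, which is the cost of ignoring the assumption altogether.

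This paper answers the question. Suppose there is an unknown split into $k\ge3$ views, each with regret at most $\epsilon$ and with $\sum_i\lambda_i^2\le D$ against the remaining features. For fixed $k$ and $\delta>0$, we give an estimator with regret

$$(1+\delta)\frac{k}{k-2}\,\epsilon+\widetilde O\!\left(\frac Dn\right).$$

The notation hides powers of the logarithms of $d$, $n$ and $1/(1-\lambda_1)$. The constant $k/(k-2)$ cannot be improved with $o(d)$ labels, and for $k=2$ no nontrivial guarantee is possible. With given views the constant is $k/(k-1)$. So the total regret $k\epsilon$ of the views is divided by $k-1$ when they are given, and by $k-2$ when they are hidden.

The constant comes from a count. Compare two candidate splits. A feature lies in one view of each, so for at least $k-2$ indices $\nu$ it lies in the $\nu$-th view of neither. This count is useful only in a norm in which both splits are orthogonal, whereas redundant views are highly correlated. Most of our work goes into constructing a short list of suitable norms from the covariance matrix alone.

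Section 2 states the assumption and gives a geometric description of CCA. Section 3 presents the upper and lower bounds. The Discussion covers limitations and earlier work, and the Appendix proves the structure theorem.

## 2 Preliminaries

### 2.1 Regression with Hidden Views

Let $(x,y)\in\mathbb R^d\times\mathbb R$ satisfy $\mathbb E[y^2|x]\le1$. As in Kakade and Foster [2007], unlabeled data are represented by knowledge of $\Sigma=\mathbb E[xx^\top]$. We take $\Sigma$ to be positive definite (see Remark 1 for the singular case).

Identify a linear predictor with its weight vector $g$, and let $\mathrm{loss}(g)=\mathbb E(g\cdot x-y)^2$. Write $\|v\|_G^2=v^\top Gv$. The best linear predictor $f$ satisfies

$$\|f\|_\Sigma\le1,\qquad \mathrm{loss}(g)-\mathrm{loss}(f)=\|g-f\|_\Sigma^2 .$$

For $S\subseteq[d]$, let $\lambda_1(S)\ge\lambda_2(S)\ge\dots$ be the canonical correlations between the features in $S$ and those outside it.

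**Assumption 1** *(Hidden Multi-View Assumption). There is a partition of $[d]$ into nonempty sets $S_1,\dots,S_k$ such that, for every $\nu$,*

$$\mathrm{loss}(f^{(\nu)})-\mathrm{loss}(f)\le\epsilon,\qquad \sum_i\lambda_i(S_\nu)^2\le D,\qquad \lambda_1(S_\nu)\le1-\gamma,$$

*where $f^{(\nu)}$ is the best linear predictor supported on $S_\nu$.*

Here $D\ge1$ and $0<\gamma\le1/2$. The learner is given $\Sigma,k,D,\gamma$ and $n$ independent labeled examples. It is given neither the partition nor $\epsilon$. The letter $C$ denotes absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 CCA as a Displacement

For positive definite $G,H$ and $p\in\{2,\infty\}$, let $\rho_p(G,H)$ be the $\ell_p$ norm of the logarithms of the eigenvalues of $G^{-1}H$. For $0\le t\le1$, let

$$G\#_tH=G^{1/2}(G^{-1/2}HG^{-1/2})^tG^{1/2}.$$

We use the following standard facts [Bhatia, 2003, 2007]. Each $\rho_p$ is a metric, and $\rho_2$ is the Riemannian distance with length element $\|G^{-1/2}\,dG\,G^{-1/2}\|_F$. Congruences $G\mapsto V^\top GV$ preserve $\rho_p$ and commute with $\#_t$. The operation $\#_{1/2}$ is symmetric, $\rho_p(G\#_tH,H)=(1-t)\rho_p(G,H)$, and

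$$\rho_p(G\#_tH,\;G'\#_tH')\le(1-t)\rho_p(G,G')+t\rho_p(H,H').\tag{1}$$

**Definition 1.** *Let $\Pi_S$ be the coordinate projection onto $S$, and let $R_S=2\Pi_S-I$. The* displacement *of $G$ by $S$ is $\Delta_p(S,G)=\rho_p(G,R_SGR_S)$.*

In the canonical basis, $R_S$ changes the sign of each correlation. The eigenvalues of $\Sigma^{-1}R_S\Sigma R_S$ other than $1$ are therefore $\big(\frac{1+\lambda_i}{1-\lambda_i}\big)^{\pm1}$. Put

$$\ell=\log(2/\gamma),\qquad h=3\ell\sqrt D,$$

and call $S$ *admissible* if $\Delta_\infty(S,\Sigma)\le\ell$ and $\Delta_2(S,\Sigma)\le h$. By convexity, $\log\frac{1+\lambda}{1-\lambda}\le2\ell\lambda$ on $[0,1-\gamma]$. Hence the views in Assumption 1 are admissible.

## 3 Learning

### 3.1 An Estimator That Does Not Know the Split

The estimator first uses $\Sigma$ to build a finite set $\mathcal N$ of candidate predictors (Lemma 2). It then uses the labels to select one (Lemma 3). It never estimates the partition.

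**Theorem 1.** *Let $k\ge3$ and $0<\delta\le1$. There is an estimator $\widehat f$ such that, under Assumption 1,*

$$\mathbb E[\mathrm{loss}(\widehat f)]-\mathrm{loss}(f)\le(1+\delta)\frac{k}{k-2}\,\epsilon+C\Big(\frac k\delta\Big)^9\,\frac{D\log^{13}(dn/\gamma)}{n}.$$

*Remark 1.* (Perfect Correlations) A bound on the weights can replace both $\gamma$ and the invertibility of $\Sigma$. Suppose $\mathbb E[x_i^2]\le1$ and $\|f^{(\nu)}\|\le B$, where $B\ge1$ is known. Add independent centered noise of variance $t=1/(nB^2)$ to each feature. This multiplies each normalized cross-covariance matrix on both sides by matrices of norm at most $\sqrt{d/(d+t)}$. So $D$ remains valid, and we may take $\gamma=t/(d+t)$.

If the optimal loss rises by $u\ge0$, the noisy views have regret at most $\epsilon+1/n-u$. The bias constant exceeds one, so this decrease pays for $u$. Removing the noise at test time only lowers the loss. Theorem 1 therefore holds with $\log(dnB)$ in place of $\log(dn/\gamma)$.

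### 3.2 A Matching Lower Bound

**Theorem 2.** *Let $k\ge2$, $D\ge2$, and let $d$ be a multiple of $2k$. There is a distribution of $x$ with the following property. For every estimator, possibly nonlinear and with full knowledge of this distribution, some noiseless label satisfying Assumption 1 gives*

$$\mathbb E[\mathrm{loss}(\widehat f)]-\mathrm{loss}(f)\ge\Big(1-\frac{2n}{d}\Big)\,b,\qquad b=\min\Big\{1,\frac{k\epsilon}{k-2+2\gamma}\Big\}.$$

*Proof.* Divide $[d]$ into $k$ equal blocks, indexed modulo $k$, and divide each block into pairs. Let $u_\nu$ be the normalized indicator of block $\nu$, and set

$$\Sigma=I-(1-\gamma)\sum_\nu u_\nu u_\nu^\top,\qquad x=\sigma\sqrt d\;\Sigma^{1/2}e_i,$$

where the sign $\sigma$ and the index $i$ are independent and uniform. Draw $\theta\in\{\pm1\}^d$ uniformly subject to having opposite signs in each pair. Then $\Sigma\theta=\theta$. Let $f=\sqrt{b/d}\,\theta$ and $y=f\cdot x=\sigma\sqrt b\,\theta_i$, so that $y^2\le1$.

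Let $S_\nu$ consist of the coordinates of block $\nu$ where $\theta$ is positive, and those of block $\nu-1$ where it is negative. The cross-covariance of the two halves of a block has rank one. Their normalized sums have variance $(1+\gamma)/2$ and covariance $-(1-\gamma)/2$. So $S_\nu$ has exactly two nonzero canonical correlations, both equal to $(1-\gamma)/(1+\gamma)$.

Consider the predictor equal to $\sqrt{b/d}\,(\theta+\mathbf 1)$ on block $\nu$, to $\sqrt{b/d}\,(\theta-\mathbf 1)$ on block $\nu-1$, and to zero elsewhere. It is supported on $S_\nu$. These two blocks each contribute $b\gamma/k$ to its regret, and the others each contribute $b/k$. The total is at most $\epsilon$, so Assumption 1 holds.

With probability at least $1-2n/d$, the pair containing the index of a test point does not occur in the sample. Its label is then $\pm\sqrt b$ with equal conditional probabilities, so every prediction has expected loss at least $b$. Since $\mathrm{loss}(f)=0$, the bound holds on average over $\theta$, and hence for some $\theta$. □

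*Remark 2.* (Given Views) Suppose the partition is known. Let $P_\nu$ be the $\Sigma$-orthogonal projection onto predictors supported on $S_\nu$, and let $P=\sum_\nu P_\nu$. Then

$$\langle f,(kI-P)f\rangle_\Sigma\le k\epsilon,\qquad \mathrm{tr}(P-I)^2=\sum_{\mu\ne\nu}\mathrm{tr}(P_\mu P_\nu)\le k^2D.$$

Following the thresholded estimator of Kakade and Foster [2007], estimate only the coordinates of $f$ along eigenvectors of $P$ with eigenvalue above $1+\delta$, where $0<\delta<1$. The regret is at most $\frac{k\epsilon}{k-1-\delta}+\frac{k^2D}{\delta^2n}$. Conversely, the preceding proof with $\Sigma=I$ and the blocks as views gives the lower bound with $b=\min\{1,k\epsilon/(k-1)\}$.

Since the zero predictor has regret at most one, these bounds combine as follows.

**Corollary 1.** *Fix $k\ge2$ and $\epsilon>0$. Let $n\to\infty$ with $d=2kn^2$, $\gamma=1/n$ and $2\le D\le n^{0.99}$. The minimax regret under Assumption 1 tends to*

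$$\min\Big\{1,\frac{k\epsilon}{k-1}\Big\}\ \text{ with given views},\qquad \min\Big\{1,\frac{k\epsilon}{k-2}\Big\}\ \text{ with hidden views},$$

*where the second expression is $1$ when $k=2$.*

### 3.3 The Bias-Variance Tradeoff

We now prove Theorem 1. It rests on the following structure theorem, whose proof is in the Appendix.

**Lemma 1.** *(Decorrelation by a Short List) There is an absolute constant $c_0>0$ such that the following holds for $d\ge3$ and $0<\eta\le c_0/\log d$. There is a list $\mathcal L$ of positive definite matrices with*

$$\log|\mathcal L|\le\frac{Ck\ell h^2\log^4d}{\eta^5},\qquad \rho_2(G,\Sigma)\le r:=\frac{Ck\ell h\log d}{\eta^3}\quad\text{for all }G\in\mathcal L,$$

*such that for any admissible $S_1,\dots,S_k$, some $G\in\mathcal L$ satisfies $\max_\nu\Delta_\infty(S_\nu,G)\le\eta$.*

The bound on $\rho_2$ says that $G$ is close to $\Sigma$ outside $\widetilde O(D)$ directions. The bound on $\Delta_\infty$ says that the views are nearly uncorrelated under $G$.

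**Lemma 2.** *(Bias) Let $k\ge3$ and $0<\delta\le1$. There is a subset $\mathcal N$ of the unit ball of $\|\cdot\|_\Sigma$, depending only on $\Sigma,k,D,\gamma,\delta,n$, such that*

$$\log|\mathcal N|\le Ck^9\delta^{-8}D\log^{13}(dn/\gamma)$$

*and, under Assumption 1,*

$$\min_{g\in\mathcal N}\|f-g\|_\Sigma^2\le(1+\delta)\frac{k\epsilon}{k-2}+\frac Cn.$$

*Proof.* Let $\alpha=\delta/8$. Apply Lemma 1 with $\eta=c\delta/(k\log d)$, where the absolute constant $c\le c_0$ is small enough that $2k\eta\le\alpha$.

For each $G\in\mathcal L$, fix a basis in which $\|v\|_\Sigma^2=\sum_iv_i^2$ and $\|v\|_G^2=\sum_i\mu_iv_i^2$. The set $J=\{i:|\log\mu_i|>\alpha\}$ satisfies

$$|J|\le r^2/\alpha^2,\qquad \sum_{i\in J}|\log\mu_i|\le r^2/\alpha .$$

For $i\in J$, divide $[-1,1]$ into as few intervals as possible of length at most $(dn\max\{1,\mu_i\})^{-1/2}$. The *rounding* of a vector in the unit ball records which interval contains $v_i$, for each $i\in J$. If $v$ is the difference of two vectors with the same rounding, then

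$$\|v\|_\Sigma^2\le e^\alpha\|v\|_G^2+\frac1n,\qquad \|v\|_G^2\le e^\alpha\|v\|_\Sigma^2+\frac1n.\tag{2}$$

An *instance* is a vector $f$ in the unit ball together with a partition into $k$ admissible sets. Put $w_\nu=f-f^{(\nu)}$, where $f^{(\nu)}$ is the $\Sigma$-orthogonal projection of $f$ onto vectors supported on $S_\nu$. Assign to each instance a *type*, consisting of:

- a matrix $G\in\mathcal L$ supplied by Lemma 1 for its partition;
- the roundings of $f,w_1,\dots,w_k$;
- the integer $\lceil\frac nk\sum_\nu\|w_\nu\|_\Sigma^2\rceil\in\{0,\dots,n\}$.

The logarithm of the number of types is at most $\log|\mathcal L|+Ckr^2\alpha^{-2}\log(dn)$, which is within the stated bound. For each type that occurs, put into $\mathcal N$ the center of the smallest $\Sigma$-ball containing all its vectors $f$. It remains to bound the radius.

Take two instances of the same type, and mark the second by primes. Let $\bar G$ be the average of $RGR$ over the group generated by the $2k$ matrices $R_{S_\nu}$ and $R_{S'_\nu}$. Each group element is a product of at most $2k$ generators, so $\rho_\infty(G,RGR)\le\alpha$. Hence $e^{-\alpha}G\preceq\bar G\preceq e^\alpha G$.

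The matrix $\bar G$ is block diagonal with respect to the cells $S_\mu\cap S'_\nu$. The vector $w_\nu-w'_\nu$ agrees with $f-f'$ outside $S_\nu\cup S'_\nu$, and each cell lies outside this union for at least $k-2$ values of $\nu$. Therefore

$$(k-2)\|f-f'\|_{\bar G}^2\le\sum_\nu\|w_\nu-w'_\nu\|_{\bar G}^2 .$$

Passing from $\bar G$ to $G$ and using (2) gives

$$\|f-f'\|_\Sigma^2\le\frac{e^{4\alpha}}{k-2}\sum_\nu\|w_\nu-w'_\nu\|_\Sigma^2+\frac Cn.\tag{3}$$

Now draw the two instances independently from any finitely supported distribution on the type of the true instance. We have $\mathbb E\|w_\nu-w'_\nu\|_\Sigma^2\le2\,\mathbb E\|w_\nu\|_\Sigma^2$, so (3) yields

$$\mathbb E\|f-\mathbb Ef\|_\Sigma^2=\tfrac12\,\mathbb E\|f-f'\|_\Sigma^2\le e^{4\alpha}\frac{k(\epsilon+1/n)}{k-2}+\frac Cn .$$

The center of the smallest ball enclosing a bounded set is a convex combination of points of its closure that lie on the boundary sphere. So the center lies in the unit ball, and the squared radius is a limit of such variances. Since $e^{4\alpha}\le1+\delta$, the lemma follows. □

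The last step is a standard combination of median-of-means estimation [Lugosi and Mendelson, 2019] with minimum distance selection.

**Lemma 3.** *(Variance) For any finite subset $\mathcal N$ of the unit ball of $\|\cdot\|_\Sigma$, there is an estimator $\widehat f\in\mathcal N$ such that, for $0<\delta\le1$,*

$$\mathbb E\|\widehat f-f\|_\Sigma^2\le(1+\delta)\min_{g\in\mathcal N}\|g-f\|_\Sigma^2+\frac{C\log(2n|\mathcal N|)}{\delta n}.$$

*Proof.* Let $q=\lceil8\log(2n|\mathcal N|^2)\rceil$. The claim is trivial if $q>n$. Otherwise, form $q$ groups of $\lfloor n/q\rfloor$ examples.

For each direction $u=(g-g')/\|g-g'\|_\Sigma$ with distinct $g,g'\in\mathcal N$, let $m(u)$ be the median of the group means of $y\,(u\cdot x)$. This variable has mean $\langle f,u\rangle_\Sigma$ and variance at most one. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/n$ every $m(u)$ is within $t=\sqrt{8q/n}$ of $\langle f,u\rangle_\Sigma$.

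Choose $\tilde f$ to minimize $\max_u|\langle\tilde f,u\rangle_\Sigma-m(u)|$, and let $\widehat f$ be the point of $\mathcal N$ nearest to $\tilde f$. On the above event, for every $g\in\mathcal N$,

$$\|f-\widehat f\|_\Sigma^2-\|f-g\|_\Sigma^2\le2\langle\tilde f-f,\widehat f-g\rangle_\Sigma\le4t\|\widehat f-g\|_\Sigma .$$

The triangle inequality gives $\|f-\widehat f\|_\Sigma\le\|f-g\|_\Sigma+4t$. Square this, and add $4/n$ for the complementary event. □

Theorem 1 follows by applying Lemmas 2 and 3 with $\delta/3$ in place of $\delta$.

## 4 Discussion

**Why is a third view needed?** If a collection of features sums to zero, then the sum over any subset can also be computed from the complement. A single linear dependency therefore gives exponentially many unrelated targets two sufficient views each. Theorem 2 exploits this, and Theorem 1 shows that no other covariance structure forces a larger bias constant.

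**What remains open?** The guarantee is statistical: our construction examines all admissible sets and is not efficient. The linear dependence on $D$ is necessary, since near copies of a $D$-dimensional vector give ordinary $D$-dimensional regression. The other exponents in Theorem 1 are large and have not been optimized. We do not know whether the dependence on $\log(1/\gamma)$, or alternatively on $\log B$, can be removed.

**Related work.** The closest result is that of Kakade and Foster [2007]. It and later analyses of redundancy [Sridharan and Kakade, 2008, Tosh et al., 2021] take the views as given. Nigam and Ghani [2000], Du et al. [2011] and Chen et al. [2011] propose ways to split a single feature set and evaluate them experimentally. McWilliams et al. [2013] apply the Kakade–Foster estimator to views that the learner generates at random. We know of no published bound in terms of $\sum_i\lambda_i^2$ that assumes only the existence of a good split.

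Three views also play a special role in the identifiability of latent variable models [Kruskal, 1977, Anandkumar et al., 2012]. There the views are conditionally independent given a hidden state, so the cross-covariances have low rank. Under Assumption 1 they may have full rank, and the covariance within a view may be arbitrarily ill conditioned.

Lemma 1 is in the spirit of the bound of Karger and Stein [1996] on the number of small cuts in a graph. Bojańczyk et al. [2025] and Oum and Sokołowski [2026] give short descriptions of all cuts of small value, for cut-rank and for integer-valued symmetric submodular functions respectively. We share their idea of describing a cut through a few of its elements. Their arguments use integrality, whereas $\sum_i\lambda_i^2$ can consist of many tiny contributions.

Several tools in the Appendix are borrowed. The flow is the norm-minimizing flow associated with Kempf and Ness [1979], applied to commuting projections. Row sampling follows Rudelson and Vershynin [2007]. The logarithmic bound on triangular truncation is due to Kwapień and Pełczyński [1970].

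## 5 Appendix

We prove Lemma 1 in four steps. We first define a flow that decorrelates chosen sets and increases no displacement. We then assign to each set of small displacement two representatives from a short list. Next we show that decorrelating the representatives makes definite progress on the set itself. Finally we use these corrections to move toward $\Sigma$ while keeping the displacement small.

Throughout, $\zeta\in(0,1/2)$ is a small absolute constant fixed in Lemma 6. Constants in $O(\cdot)$ do not depend on $\zeta$, while $C$ may. We choose $c_0$ so that $\eta\lceil\log_2d\rceil\le\zeta$. We write $[A,B]=AB-BA$.

### 5.1 A Monotone Flow

Write $G=U^\top U$. To a set $S$ associate the matrices

$$Q=U\Pi_SU^{-1},\quad F=2Q-I,\quad X=\log(F^\top F),\quad A=Q-Q^\top,\quad T=[Q,A]=Q^\top Q-QQ^\top .$$

Primes denote the same objects for sets $S'$ and $S''$. The projections $Q,Q',Q''$ commute.

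Since $F^\top F$ is similar to $G^{-1}R_SGR_S$, we have $\|X\|=\Delta_\infty(S,G)$ and $\|X\|_F=\Delta_2(S,G)$. From $F^2=I$ we get $FF^\top=e^{-X}$, and hence

$$FX=-XF,\qquad F^\top=e^XF,\qquad A^\top A=\sinh^2(X/2),\qquad T=\tfrac12\sinh X.\tag{4}$$

In particular, $Q$, $A$ and $T$ commute with every even function of $X$. If $\|X\|\le1$, then $\|Q\|,\|I-Q\|,\|F\|\le2$, and the operator and Frobenius norms of $A$ and $T$ are at most those of $X$.

Let $E_a$ be the projection onto the eigenspace of $X$ with eigenvalue $a$, and put $m'(a,b)=\|E_aQ'E_b\|_F^2$. The matrix $F$ maps the range of $E_a$ onto that of $E_{-a}$, multiplying lengths by $e^{a/2}$. Since $Q'=FQ'F^{-1}$, it follows that

$$m'(-a,-b)=e^{a-b}m'(a,b).$$

For any function $\psi$, we have $\mathrm{tr}(T'\psi(X))=\sum_{a,b}m'(a,b)(\psi(b)-\psi(a))$. If $\psi$ is odd, averaging this sum with its reindexing by $(a,b)\mapsto(-a,-b)$ gives

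$$\mathrm{tr}(T'\psi(X))=\tfrac12\sum_{a,b}m'(a,b)\,(e^{a-b}-1)(\psi(a)-\psi(b)).\tag{5}$$

Define the *flow driven by $S',S''$* by $\dot U=MU$, where $M=T'+T''$ is evaluated at the current $U$.

**Lemma 4.** *The flow exists for all $t\ge0$. For every set $S$ and every smooth even function $\varphi$,*

$$\frac{d}{dt}\mathrm{tr}\,\varphi(X)=-4\,\mathrm{tr}(M\varphi'(X)).\tag{6}$$

*Both $\Delta_2(S,G)$ and $\Delta_\infty(S,G)$ are nonincreasing.*

*Proof.* We have $\dot F=[M,F]$, so $\frac d{dt}e^X=2F^\top MF-Me^X-e^XM$. Multiply by $\varphi'(X)e^{-X}$ and take the trace. By (4),

$$F\varphi'(X)e^{-X}F^\top=F\varphi'(X)F=-\varphi'(X),$$

which proves (6). By (5), the derivative is nonpositive for $\varphi(a)=a^{2j}$. Taking $j=1$ and $j\to\infty$ gives monotonicity. Applied to $S'$ and $S''$, monotonicity bounds $M$, so the solution exists for all time. □

### 5.2 Representatives

**Lemma 5.** *Let $U$ be the upper triangular Cholesky factor of $G$. Let $\mathcal F$ be a family of sets with $\Delta_\infty(S,G)\le\eta$ and $\Delta_2(S,G)\le h$. There is a list of at most $\exp(Ch^2\eta^{-2}\log^2d)$ pairs $(S',S'')\in\mathcal F^2$ such that, for each $S\in\mathcal F$, some pair satisfies the following for all $v$:*

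$$\begin{aligned}\|(I-Q)AQ'v\|&\le\|A'Qv\|+O(\zeta\eta)\|v\|,\\ \|QA(I-Q')v\|&\le\|A'(I-Q)v\|+O(\zeta\eta)\|v\|,\end{aligned}\tag{7}$$

$$\begin{aligned}\|Q''A'v\|&\le\|QA'v\|+O(\zeta\eta)\|v\|,\\ \|(I-Q'')A'v\|&\le\|(I-Q)A'v\|+O(\zeta\eta)\|v\|.\end{aligned}\tag{8}$$

*Proof.* Since $U$ is triangular, $Q=\Pi_S+N$ with $N$ strictly upper triangular, and $A=N-N^\top$. Recursive bisection of $[d]$ writes $N$ as a sum of $\lceil\log_2d\rceil$ matrices, each consisting of submatrices of $A$ in disjoint rows and columns. Thus

$$\|Q-\Pi_S\|=\|N\|\le\eta\lceil\log_2d\rceil\le\zeta.\tag{9}$$

Let $K$ have $d$ rows and at most $2d$ columns, with $\|K\|\le2\eta$ and $\|K\|_F^2\le2h^2$. A *sketch of $K$ on $S$* is a diagonal matrix $W$, supported on $S$, such that

$$\big|\,\|WKv\|-\|\Pi_SKv\|\,\big|\le\zeta\eta\|v\|\quad\text{for all }v.$$

We claim that a sketch can always be chosen from one fixed collection of size $\exp(Ch^2\eta^{-2}\log^2d)$.

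Let $s=9\log(16d)/(\zeta^4\eta^2)$, and let $K_i$ be the $i$-th row of $K$. Obtain $p_i$ by rounding $\max\{1/d,s\|K_i\|^2\}$ up to a power of two and capping it at one. Independently for $i\in S$, set $W_{ii}=p_i^{-1/2}$ with probability $p_i$, and zero otherwise.

The matrix Bernstein inequality [Tropp, 2012] states that independent centered symmetric $m\times m$ matrices with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le\sigma^2$ satisfy

$$\Pr\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

It applies to $K^\top(W^2-\Pi_S)K$ with $R=1/s$ and $\sigma^2=4\eta^2/s$. Taking $t=\zeta^2\eta^2$ shows that $W$ is a sketch with probability at least $3/4$. By Markov's inequality, it has at most $4(1+2sh^2)$ nonzero entries with probability at least $1/2$. Each such entry has at most $d(1+\log_2d)$ choices of position and value. This proves the claim.

For each $S\in\mathcal F$, choose sketches of the block matrix $K=\big(A\;\;\frac\eta\zeta N^\top\big)$ on $S$ and on $S^c$. Group the sets by these two sketches, and fix a representative $S'$ of each group.

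Let $W$ be the common sketch on $S^c$ and $S'^c$. Then $WQ^\top=WN^\top$ has norm at most $2\zeta$, and the same holds for $WQ'^\top$. Since $Q$ and $Q'$ commute,

$$AQ'-A'Q=Q'^\top A-Q^\top A',$$

so $\|W(AQ'-A'Q)\|\le4\zeta\eta$. Using (9) and the sketch property for both sets, we get

$$\begin{aligned}\|(I-Q)AQ'v\|&\le\|WAQ'v\|+O(\zeta\eta)\|v\|\\&\le\|WA'Qv\|+O(\zeta\eta)\|v\|\\&\le\|A'Qv\|+O(\zeta\eta)\|v\|.\end{aligned}$$

Taking complements replaces $Q,A,N$ by $I-Q,-A,-N$ and gives the other half of (7).

Finally, for each representative $S'$, group the sets $S\in\mathcal F$ by sketches of the fixed matrix $A'$ on $S$ and on $S^c$. Fix a representative $S''$ of each group. Then $\|\Pi_{S''}A'v\|\le\|\Pi_SA'v\|+2\zeta\eta\|v\|$, and likewise for the complements. With (9), this gives (8). Four sketches determine the pair $(S',S'')$. □

### 5.3 Progress

We measure displacement by a soft maximum. Define

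$$\beta=\frac4\eta\log\frac{2d}{\zeta^2},\qquad \Phi=\mathrm{tr}\cosh(\beta X).$$

The value of $\Phi$ depends on $S$ and $G$, but not on the factor $U$.

**Lemma 6.** *Suppose that, at some time along the flow, $X,X',X''$ have norm at most $\eta$, that $\|X\|\ge\eta/2$, and that (7) and (8) hold. If $\zeta$ is sufficiently small in terms of the absolute constants in (7) and (8), then*

$$\frac d{dt}\log\Phi\le-2\zeta^2\eta^2.$$

*Proof.* Let $\omega(a)=\cosh(\beta a)/\Phi$. Define $\kappa'\ge0$ by

$$\kappa'^2=\sum_{a,b}m'(a,b)\,(\omega(a)+\omega(b))\tanh^2\frac{\beta(a-b)}2,$$

and define $\kappa''$ in the same way. We have the identity

$$\sinh\beta a-\sinh\beta b=(\cosh\beta a+\cosh\beta b)\tanh\frac{\beta(a-b)}2 .$$

Also $\beta|e^{a-b}-1|\ge\beta|a-b|/2\ge|\tanh(\beta(a-b)/2)|$, as $|a-b|\le1$. So (5) and (6) give

$$\frac d{dt}\log\Phi\le-2(\kappa'^2+\kappa''^2).$$

We assume that $\kappa',\kappa''\le\zeta\eta$ and derive a contradiction.

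*A weighted norm.* Let $Y=\omega(X)^{1/2}$ and $\|Z\|_Y=\|ZY\|_F$. Then $\|I\|_Y=1$ and $\|BZ\|_Y\le\|B\|\|Z\|_Y$. If $B$ commutes with $Y$, as $Q$, $A$ and $T$ do, then also $\|ZB\|_Y\le\|Z\|_Y\|B\|$.

Let $E=\sum_{|a|\ge\eta/4}E_a$. Since $\|X\|\ge\eta/2$, we have $\|I-E\|_Y^2\le2de^{-\beta\eta/4}=\zeta^2$. By (4), $A$ and $T$ have inverses on the range of $E$, which commute with $Y$ and have norm at most $8/\eta$. Splitting $Z=ZE+Z(I-E)$ gives

$$\|Z\|_Y\le\frac8\eta\|ZB\|_Y+\zeta\|Z\|\qquad\text{for }B\in\{A,T\}.\tag{10}$$

*Small commutators.* For eigenvalues $a,b$ of $X$,

$$\big(\sqrt{\omega(a)}-\sqrt{\omega(b)}\big)^2\le\frac{(\omega(a)-\omega(b))^2}{\omega(a)+\omega(b)}\le(\omega(a)+\omega(b))\tanh^2\frac{\beta(a-b)}2 .$$

Hence $\|[Q',Y]\|_F\le\kappa'$, and so

$$\|[A',Y]\|_F\le2\zeta\eta.\tag{11}$$

Since $|a|,|b|\le\eta$ and $\beta\eta\ge1$, concavity of $\tanh$ on $[0,\infty)$ gives $|e^a-e^b|\le O(\eta)\,|\tanh(\beta(a-b)/2)|$. Thus $[Q',e^X]Y$ and $Y[Q',e^X]$ have Frobenius norm $O(\eta\kappa')$. By (4), $[Q',A]=-\frac12[Q',e^X]F$, and $F$ commutes with $Y$. So the same bound holds for $[Q',A]Y$ and for $(Y[Q',A])^\top=[Q'^\top,A]Y$.

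Now $[A',Q]=-[Q'^\top,A]$ and $[A',A]=[Q',A]-[Q'^\top,A]$. Treating $Q''$ in the same way as $Q'$, we conclude that

$$\|[Q',A]\|_Y,\quad\|[Q'',A]\|_Y,\quad\|[A',Q]\|_Y,\quad\|[A',A]\|_Y\quad\text{are all }O(\zeta\eta^2).\tag{12}$$

*The second representative.* By (12), the matrices $(I-Q)A'Q=(I-Q)[A',Q]$ and $QA'(I-Q)=-Q[A',Q]$ have $Y$-norm $O(\zeta\eta^2)$. Apply the two parts of (8) to the columns of $(I-Q)Y$ and $QY$ respectively. It follows that

$$Z:=Q''A'(I-Q)-(I-Q'')A'Q=Q''A'-A'Q$$

satisfies $\|Z\|_Y=O(\zeta\eta)$. Expanding $[Z,A]$ gives

$$A'T=[Q'',A]A'+Q''[A',A]-[A',A]Q-[Z,A].$$

The last three terms have $Y$-norm $O(\zeta\eta^2)$. So does the first, by (11), (12) and

$$[Q'',A]A'Y=[Q'',A]YA'+[Q'',A][A',Y].$$

Therefore (10) yields $\|A'\|_Y=O(\zeta\eta)$.

*The first representative.* Apply (7) to the columns of $Y$. By the bound just proved,

$$V:=(I-Q)AQ'-QA(I-Q')=AQ'-QA$$

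satisfies $\|V\|_Y=O(\zeta\eta)$. Since $(Q'-Q)A=V+[Q',A]$, (10) gives $\|Q'-Q\|_Y=O(\zeta)$. Then $T=A(Q'-Q)-V$ has $Y$-norm $O(\zeta\eta)$. A last application of (10) gives $1=\|I\|_Y=O(\zeta)$, which is false for small $\zeta$. □

Call $G$ *safe* if $\Delta_\infty(S,G)\le\ell$ and $\Delta_2(S,G)\le h$ for every admissible $S$. The matrix $\Sigma$ is safe. Safety is preserved by the flow, and by $\#_t$ in view of (1).

**Lemma 7.** *For each safe $G$ there is a list of at most $\exp(Ch^2\eta^{-4}\log^3d)$ matrices $H$ such that:*

1. *each satisfies $\rho_2(G,H)\le Ch\eta^{-2}\log d$;*
2. *no displacement is larger at $H$ than at $G$;*
3. *every admissible $S$ with $\Delta_\infty(S,G)\le\eta$ has $\Delta_\infty(S,H)\le\eta/2$ for some listed $H$.*

*Proof.* Define a *round* as follows. Apply Lemma 5 to the admissible sets with $\Delta_\infty\le\eta$ at the current matrix. Choose a listed pair, and run its flow for time $\zeta$.

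By Lemma 4, $\|M\|\le2\eta$ and $\|M\|_F\le2h$ throughout the round. Since $\dot G=2U^\top MU$, the round moves at most $4h$ in $\rho_2$. Our list consists of all outcomes of $\lceil C\eta^{-2}\log d\rceil$ rounds. The size bound and the first two properties follow.

For the third, choose in each round the pair that Lemma 5 assigns to $S$. Since $\dot Q=[M,Q]$, each of $Q,Q',Q''$ changes by $O(\zeta\eta)$ in operator norm during the round, and so do $A$ and $A'$. Hence (7) and (8) hold throughout the round, with larger absolute constants. We fix $\zeta$ so that Lemma 6 applies with these constants.

Each round therefore either reaches $\Delta_\infty\le\eta/2$, which then persists, or lowers $\log\Phi$ by at least $2\zeta^3\eta^2$. As $0\le\log\Phi\le\log d+\beta\eta\le C\log d$, the stated number of rounds suffices. □

### 5.4 The Path to $\Sigma$

*Proof.* (of Lemma 1) We first construct a starting point. Given a safe $G$ and an admissible $S$, the matrix $G\#_{1/2}(R_SGR_S)$ has zero displacement by $S$ and is within $h/2$ of $G$ in $\rho_2$. By (1), and because sign matrices commute, no other displacement increases.

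The group generated by the matrices $R_S$ with $S$ admissible is generated by at most $d$ of them. Starting from $\Sigma$, apply the midpoint operation once for each generator. This gives a safe $G_0$ with $\rho_2(G_0,\Sigma)\le dh$, at which every admissible set has zero displacement.

Let $\tau=\eta/(2\ell)$. A *stage* replaces $G$ by $G\#_\tau\Sigma$ and then makes $k$ successive choices from the lists of Lemma 7. Let $\mathcal L$ consist of all outcomes of $\lceil\tau^{-1}\log d\rceil$ stages started at $G_0$. All matrices encountered are safe, and

$$\log|\mathcal L|\le k\lceil\tau^{-1}\log d\rceil\cdot\frac{Ch^2\log^3d}{\eta^4}\le\frac{Ck\ell h^2\log^4d}{\eta^5}.$$

A stage multiplies the $\rho_2$-distance to $\Sigma$ by $1-\tau$ and then adds at most $Ckh\eta^{-2}\log d$. So every $G\in\mathcal L$ satisfies

$$\rho_2(G,\Sigma)\le h+\frac{Ckh\log d}{\tau\eta^2}\le\frac{Ck\ell h\log d}{\eta^3}.$$

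Finally, fix admissible $S_1,\dots,S_k$. Suppose a stage starts with $\Delta_\infty(S_\nu,G)\le\eta/2$ for all $\nu$, as the first one does. By (1),

$$\Delta_\infty(S_\nu,G\#_\tau\Sigma)\le\eta/2+\tau\ell=\eta .$$

Use the $\nu$-th choice of the stage to bring the displacement of $S_\nu$ back to at most $\eta/2$. This increases none of the other displacements. By induction, some outcome in $\mathcal L$ has $\max_\nu\Delta_\infty(S_\nu,G)\le\eta/2$. □
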